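# Supervisor Localization of Timed Discrete-Event Systems with an Unobservable Clock: Tight Bounds on Memory and Synthesis Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of supervisor localization for Brandin–Wonham timed discrete-event systems when the clock event $tick$ is the only unobservable event and the specification does not refer to it. First, fix the activity graph and the specification. Let at most $m\ge2$ concurrent timers have bounds as large as $M$, and let the other timers have constant upper bounds. Then local controllers and preemptors with $O(M^{m^2-m+2})$ states achieve the supremal controllable and relatively observable behavior. A timed workcell shows that this exponent is optimal for controllers, whereas $O(M^m)$ states suffice with a clock. Second, let the plant vary, and let $n$ be the usual product bound on the size of its timed transition graph combined with the specification. The worst-case memory and synthesis time are then both $n^{\Theta(\log n/\log\log n)}$. These two lower bounds hold for all nonblocking supervisors and all deterministic algorithms, without any complexity assumption.

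## I. Introduction

Supervisor localization, due to Cai and Wonham [2], decomposes a monolithic supervisor into local controllers. It was carried over in [3] to the timed discrete-event systems (TDES) of Brandin and Wonham [4]. Zhang and Cai [1] then combined it with timed relative observability [6] to handle partial observation. A distinctive feature of [1] is that $tick$ itself may be unobservable, in which case the local controllers and preemptors run without a clock. The size guarantee given there is that of the subset construction, exponential in the size of the timed model.

This paper asks how far that guarantee can be improved when the clock is the only thing hidden and the specification constrains only the order of the other events. We give two answers.

1) *Exact exponent.* For a fixed activity graph and specification, with at most $m\ge 2$ concurrent long timers bounded by $M$, the worst-case size of an optimal localization is $\Theta(M^{m^2-m+2})$ (Theorem 1). Removing the clock thus turns the bound $M^2$ into $M^4$ for two timers, and $M^3$ into $M^8$ for three.

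2) *Quasi-polynomial complexity.* In terms of the size $n$ defined in (1), synthesis and localization take time $n^{O(\log n/\log\log n)}$. Up to the constant in the exponent, no deterministic algorithm is faster and no supervisor is smaller in the worst case, even if relative observability and permissiveness are given up (Theorem 2). The reason is that a clockless observer's uncertainty about $m$ timers can serve as $\binom m2$ rewritable registers.

The closest earlier technique describes such uncertainty by difference constraints, as in the state classes of Berthomieu and Diaz [7] and the matrices of Dill [8]. Symbolic methods of this kind have been used to control time Petri nets [10], and our upper bounds rest on them. Counting all matrices for $m$ timers gives the exponent $m^2+m$. We show that this can be lowered by $2m-2$ and no further.

For timed automata under general partial observation, synthesis with fixed controller granularity is 2EXPTIME-complete [11]. Synthesis of a clockless controller with a bounded number of locations is PSPACE-complete [12]. Those results do not determine the cost of hiding the clock alone, and we know of no earlier matching bounds for it. Our reduction borrows from Reif [13] the idea that a player announces memory contents which the opponent may challenge. The passage from games to unconditional time bounds follows [14], [15].

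Sections II and III give the model and the problem. Section IV proves the exact exponent, Section V treats arbitrary supervisors and algorithms, and Section VI concludes.

## II. Preliminaries

A TDES $\mathbf G$ is given by a deterministic activity transition graph (ATG) $(A,\Sigma_{act},\delta_{act},a_0,A_m)$ and bounds $l_\sigma\in\mathbb N$, $u_\sigma\in\mathbb N\cup\{\infty\}$ with $l_\sigma\le u_\sigma$. Put $\Sigma=\Sigma_{act}\cup\{tick\}$. An event of $\Sigma_{act}$ is *untimed* if its bounds are $(0,\infty)$, and *timed* otherwise. It is *enabled* at an activity if $\delta_{act}$ is defined for it there. Let $M_\sigma=u_\sigma$ if $u_\sigma$ is finite, and $M_\sigma=l_\sigma$ otherwise.

We use the semantics of [4], with timers counting upward. A state consists of an activity and a timer $z_\sigma\in\{0,\dots,M_\sigma\}$ for each enabled $\sigma$. Timers are initially $0$.

- The event $tick$ is *eligible* unless $z_\sigma=u_\sigma$ for some enabled $\sigma$. It replaces each $z_\sigma$ by $\min(z_\sigma+1,M_\sigma)$.
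- An enabled $\sigma$ is *eligible* if $z_\sigma\ge l_\sigma$. It changes the activity according to $\delta_{act}$. Timers of events $\tau\neq\sigma$ enabled at both activities are kept. The other old timers are *discarded*, and the other new timers are *started* at $0$.

A state is marked if its activity is in $A_m$. The closed and marked behaviors are $L(\mathbf G)$ and $L_m(\mathbf G)$, and $\overline K$ is the prefix closure of $K$. The *residual* of a language $N$ after $w$ is $w^{-1}N=\{u: wu\in N\}$. Intervals consist of integers, and logarithms are binary.

Let $\Sigma_{hib},\Sigma_{for}\subseteq\Sigma_{act}$ be the prohibitible and forcible events. Events in $\Sigma_{act}\setminus\Sigma_{hib}$ are *uncontrollable*. A language $K\subseteq L_m(\mathbf G)$ is *controllable* if, for every $s\in\overline K$:

- $s\sigma\in\overline K$ for each eligible uncontrollable $\sigma$;
- if $tick$ is eligible, then $s.tick\in\overline K$ or $s\alpha\in\overline K$ for some forcible $\alpha$.

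Let $P:\Sigma^*\to\Sigma_{act}^*$ erase $tick$. For $K\subseteq C\subseteq L_m(\mathbf G)$, the language $K$ is *$C$-observable* if, for all $\sigma\in\Sigma$,
$$s\sigma\in\overline K,\quad s'\in\overline C,\quad Ps=Ps',\quad s'\sigma\in L(\mathbf G)\ \Longrightarrow\ s'\sigma\in\overline K .$$
It is *observable* if it is $K$-observable, which is a weaker condition.

We also need a standard fact about *difference systems*, that is, finite sets of integer constraints $t_q-t_p\le\text{const}$ (see [9]).

**Lemma 1.** *For a solvable difference system, let $c_{pq}$ be the supremum of $t_q-t_p$ over its solutions. Let nonempty, possibly unbounded intervals $[lo_p,hi_p]$ be given for the variables $p$ in a set $D$. Some solution lies in all these intervals if and only if $lo_q-hi_p\le c_{pq}$ for all $p,q\in D$.*

*Proof.* A difference system has an integer solution exactly when its constraint graph has no negative cycle, and then $c_{pq}$ is the distance from $p$ to $q$. Express the intervals as differences with a new origin variable. A simple negative cycle must pass through the origin. The shortest cycle leaving the origin toward $p$ and returning from $q$ has length $hi_p+c_{pq}-lo_q$. ∎

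To *clip* an entry at $B$ is to replace it by the nearest point of $[-B,B]$. If the finite interval endpoints differ from one another by less than $B$, the criterion depends only on the entries clipped at $B$.

## III. Formulation of Clockless Supervisor Localization Problem

A *clockless instance* consists of a TDES $\mathbf G$ with observable event set $\Sigma_{act}$ and a specification $E=P^{-1}E_{act}$. Here $E_{act}$ is accepted by a complete deterministic automaton with state set $Y$. We assume that some activity enables a timed event.

Let $M$ be the largest finite time bound, or $1$ if that is larger. Let $\kappa$ be the largest number of timed events enabled at one activity. The *size* of the instance is
$$n=|A|\,|\Sigma|\,|Y|\,(M+1)^\kappa .\tag{1}$$
This is the usual bound on the number of transitions in the product of $\mathbf G$ and the specification. It counts all timer values, reachable or not.

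Following [1], let $C$ be the supremal controllable sublanguage of $E\cap L_m(\mathbf G)$ that is $L_m(\mathbf G)$-closed, meaning $\overline C\cap L_m(\mathbf G)=C$. Let $\mathcal{CO}$ be the family of controllable, $L_m(\mathbf G)$-closed and $C$-observable sublanguages of $C$. Its supremal element $K^\uparrow$ is the language $L_m(\mathbf{SUP})$ of [1].

A *localization* of $K^\uparrow\ne\emptyset$ has one local controller for each prohibitible event and one local preemptor for each forcible event. These are deterministic generators that change state only on observable events. Their synchronous product with $\mathbf G$ must have closed behavior $\overline{K^\uparrow}$ and marked behavior $K^\uparrow$.

We use the following case of [1, Theorem 1]. Take a trim generator of $K^\uparrow$ and its *uncertainty sets*, the nonempty sets of states reached by all strings with a given projection. The procedure of [1], applied to the covers by singletons, yields a localization whose members have one state per uncertainty set. Our problem is to find how small the largest member can be made, and how quickly a localization can be computed.

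The lower bounds concern a wider class of supervisors. A *solution* is any nonempty controllable and observable $K\subseteq E\cap L_m(\mathbf G)$. Every admissible nonblocking supervisor satisfying $E$ yields a solution [5]. A deterministic generator $\mathbf S$ over $\Sigma_{act}$ *implements* $K$ if $L(\mathbf G)\cap P^{-1}L(\mathbf S)=\overline K$. In that case
$$P\overline K=PL(\mathbf G)\cap L(\mathbf S).\tag{2}$$
Our examples have one prohibitible event and no forcible events. A localization is then a single controller, which implements $K^\uparrow$ once the events outside its alphabet are selflooped.

**Lemma 2.** *Let $\Sigma_{for}=\emptyset$, let $K$ be a solution, and put $N=P\overline K$. If $w\in N$, $w\sigma\in PL(\mathbf G)$ and $\sigma$ is uncontrollable, then $w\sigma\in N$.*

*Proof.* Induction on length gives $L(\mathbf G)\cap P^{-1}N\subseteq\overline K$. The step uses controllability for $tick$ and observability for the other events. Now apply controllability to a string $s$ with $Ps=w$ and $s\sigma\in L(\mathbf G)$. ∎

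## IV. Size of Clockless Local Controllers and Preemptors

### A. Uncertainty Sets with an Unobservable Clock

Let $w=\sigma_1\cdots\sigma_r\in\Sigma_{act}^*$ and $F\subseteq\{0,\dots,r\}$. Consider the strings $s\in L(\mathbf G)$ with $Ps=w$ that have no $tick$ directly after $\sigma_f$ for any $f\in F$, where $f=0$ refers to the start. Let $U(w,F)$ be the set of states they reach. A nonempty set of this form is a *class*. We show that classes can serve as uncertainty sets, although the ambient language $C$ is defined by a supervisor that reads the clock.

Assume $C\neq\emptyset$. The standard algorithm [4] computes a trim generator $\mathbf C$ of $C$ by deleting states from the product of $\mathbf G$ and the specification. For $w\in P\overline C$, let $V(w)$ be the set of states of $\mathbf C$ reached by strings with projection $w$. Call $\sigma\in\Sigma$ *free* at $V$ if $\mathbf C$ permits $\sigma$ at every state of $V$ where $\sigma$ is eligible in $\mathbf G$.

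**Lemma 3.** *A language $K$ is in $\mathcal{CO}$ if and only if $K=C\cap P^{-1}N$ for a prefix-closed $N\subseteq P\overline C$ satisfying the following at every $w\in N$.*

*(a) If $w\sigma\in N$, then $\sigma$ is free at $V(w)$.*

*(b) If an uncontrollable $\sigma$ is eligible at some state of $V(w)$, then $w\sigma\in N$.*

*(c) Either $tick$ is free at $V(w)$, or $\mathbf C$ permits it nowhere in $V(w)$. In the latter case, each state of $V(w)$ where $tick$ is eligible has an eligible forcible $\alpha$ with $w\alpha\in N$.*

*(d) From each state of $V(w)$, some string $t$ with $wP(t)\in N$ leads in $\mathbf C$ to a marked state.*

*For such $N$ we have $\overline K=\overline C\cap P^{-1}N$ and $N=P\overline K$.*

*Proof.* Suppose (a)–(d) hold. Condition (d) gives the two final identities, and hence $L_m(\mathbf G)$-closedness. Conditions (a)–(c) give controllability. If $s\sigma\in\overline K$, then $\sigma$ is free at $V(Ps)$ by (a) or (c), which gives $C$-observability.

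Conversely, let $K\in\mathcal{CO}$ be nonempty and put $N=P\overline K$. We prove $\overline C\cap P^{-1}N\subseteq\overline K$ by induction on length. Let $s\in\overline K$, $s\sigma\in\overline C$ and $P(s\sigma)\in N$. If $\sigma\ne tick$, some $s_1\sigma\in\overline K$ has $Ps_1=Ps$, so $C$-observability gives $s\sigma\in\overline K$.

Suppose $\sigma=tick$ and $s.tick\notin\overline K$. By controllability, $s\alpha\in\overline K$ for some forcible $\alpha$. This event is still eligible after $s.tick$. Applying $C$-observability to $s$ and $s.tick$ gives $s.tick.\alpha\in\overline K$, a contradiction.

Thus $\overline K=\overline C\cap P^{-1}N$. This gives (d) and, by closedness, $K=C\cap P^{-1}N$. Then $C$-observability gives (a) and the alternative in (c). Controllability gives (b) and the rest of (c). ∎

**Lemma 4.** *Suppose $\mathbf G$ has $\Gamma$ classes. In time polynomial in $n$ and $\Gamma$, one can decide whether $K^\uparrow\ne\emptyset$ and, if so, construct a localization whose members have at most $|Y|\Gamma$ states.*

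*Proof.* Let $N^\uparrow=P\overline{K^\uparrow}$, and let $w,w'\in N^\uparrow$ satisfy $V(w)=V(w')$. The language $N^\uparrow\cup w'(w^{-1}N^\uparrow)$ again satisfies (a)–(d). Indeed, each added word $w'u$ inherits the conditions from $wu$, and (b)–(d) at a given word survive enlargement of $N$. By supremality and symmetry, $w$ and $w'$ have the same residual in $N^\uparrow$. Hence $N^\uparrow$ is generated by a subautomaton $\mathbf O$ of the subset automaton with states $V(w)$.

Call $V$ *uniform* if $tick$ is free at $V$ or permitted nowhere in $V$. Let $\mathbf O_0$ be the part of the subset automaton reachable using only uniform sets and free events. It contains $\mathbf O$, by (a) and (c).

For $w=\sigma_1\cdots\sigma_r\in L(\mathbf O_0)$, let $F$ consist of the indices $f$ such that $tick$ is not free at $V(\sigma_1\cdots\sigma_f)$. By induction along a string of $L(\mathbf G)$ with projection $w$, the string belongs to $\overline C$ exactly when it has no $tick$ at the positions in $F$. Therefore $V(w)=U(w,F)\times\{y\}$ for some $y\in Y$, and $\mathbf O_0$ has at most $|Y|\Gamma$ states.

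Construct $\mathbf O_0$ and repeatedly delete states that violate (b), (c) or (d). Each test takes polynomial time, (d) being reachability in the product with $\mathbf C$. No state of $\mathbf O$ is deleted, and the remaining language satisfies (a)–(d). The reachable remainder is therefore $\mathbf O$.

The reachable synchronous product of $\mathbf C$ and $\mathbf O$ is a trim generator of $K^\uparrow$. Its uncertainty sets are the sets $V\times\{V\}$ with $V$ a state of $\mathbf O$. The result of [1] quoted in Section III completes the proof. ∎

### B. Number of Classes

Fix a constant $h\ge2$. A timed event is *short* if $u_\sigma\le h$, and *long* otherwise.

**Lemma 5.** *(i) Every clockless instance has $\Gamma\le n^{O(\log n/\log\log n)}$.*

*(ii) If at most $m\ge1$ long events are enabled at each activity, then $\Gamma=O(M^{m^2-m+2})$. The constant depends only on $|A|$, $|\Sigma|$ and $h$.*

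*Proof.* Let $t_0$ be the initial time, $t_f$ the time of $\sigma_f$, and $t_{r+1}$ the present time. Up to translation, the strings defining $U(w,F)$ are the solutions of the following difference system, where $0\le f\le r$.

- $t_f\le t_{f+1}$, with equality if $f\in F$.
- If $\tau$ is enabled after $f$ events and its timer was last started at index $f'$, then $t_{f+1}-t_{f'}\le u_\tau$. If moreover $\tau=\sigma_{f+1}$, then $t_{f+1}-t_{f'}\ge l_\tau$.

Give each timed event enabled at the end its own copy of its start variable. Let $D$ consist of these copies and $t_{r+1}$. A timer vector $z$ occurs in the class exactly when some solution has $t_{r+1}=0$ and each start variable equal to $-z_\tau$, or at most $-z_\tau$ if $z_\tau=M_\tau$. By Lemma 1, a class is determined by its activity and the matrix $(c_{pq})_{p,q\in D}$ clipped at $M+1$.

(i) The variables of $D$ are ordered by their indices in one of at most $\kappa!$ ways. Each row of the matrix is monotone in that order. Thus
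$$\Gamma\le |A|\,\kappa!\,\binom{2M+\kappa+3}{\kappa+1}^{\kappa+1}.$$
Put $\lambda=\log n$, so that $\kappa\log(M+1)\le\lambda$. If $M\ge\sqrt\lambda$, then $\kappa\le2\lambda/\log\lambda$, and the binomial coefficient is at most $(2M+3)^{\kappa+1}=2^{O(\lambda)}$. If $M<\sqrt\lambda$, it is at most $(\kappa+2)^{2M+2}=2^{O(\sqrt\lambda\log\lambda)}$, and $\kappa\le\lambda$. In both cases $\log\Gamma=O(\lambda^2/\log\lambda)$.

(ii) Let $\rho$ be the last index at which a long timer is started or discarded, with $\rho=0$ if there is none. We split the history at $\rho$.

*The part up to $\rho$.* Let $U_0$ be the class of states possible immediately after the first $\rho$ events. Call $\rho$ and the start indices of the long timers then running the *anchors*. There are at most $m$ anchors. This is clear if $\rho=0$ or if a long timer starts at $\rho$. Otherwise a long timer was discarded at $\rho$, so at most $m-1$ are running.

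Every running short timer started within $h$ of $t_\rho$. Hence each entry of the matrix of $U_0$ is within $2h$ of an entry between anchors, or both are infinite. There are at most $m(m-1)$ off-diagonal entries between anchors. Once these are known clipped at $M+1+2h$, only $O(1)$ choices remain for the whole matrix clipped at $M+1$. So $U_0$ has $O(M^{m(m-1)})$ possible values.

*The part after $\rho$.* Here the long timers only advance. Form the difference system on $t_\rho,\dots,t_{r+1}$ with all long-timer constraints omitted. Represent the start of each short timer running at $\rho$ by a variable in $[t_\rho-h,t_\rho]$. Let $\mathcal R$ be the set of triples $(z,d,z')$ arising from its solutions, where $z,z'$ are the initial and final short-timer values and $d=\min(t_{r+1}-t_\rho,M+1)$.

A state of $U_0$ with short timers $z$ can follow such a triple exactly when its long timers satisfy $z_\tau+d\le u_\tau$. Their final values are then $\min(z_\tau+d,M_\tau)$. Hence $U_0$, $\mathcal R$ and the final activity determine $U(w,F)$.

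The triples with $d=M+1$ form one of $O(1)$ sets. By Lemma 1, the other triples are determined by the matrix on $t_\rho$, $t_{r+1}$ and the initial and final short-timer start variables, clipped at $M+h+1$. Each of these variables is within $h$ of $t_\rho$ or of $t_{r+1}$. The preceding argument, now with two anchors, leaves $O(M^2)$ values for $\mathcal R$. Multiplying the two counts proves (ii). ∎

### C. Case Study: A Timed Workcell

Fix $m\ge2$ and $R\ge1$, and put $W=16R$ and $T=2mW$. The workcell $\mathbf H$ has $m$ machines, and machine $k$ completes a job (event $e_k$) every $T$ ticks. On request, machine $i$ performs one job in two stages. From the end of the first stage until the next $e_j$, a gauge emits pulses. Their number tells an observer something about the relative phase of machines $i$ and $j$.

An *operation* is a triple $o=(i,j,\phi)$ with $i\ne j$ and $\phi\in\{0,1\}$. Put $D_o=(2d-1)W$, where $1\le d<m$ and $d\equiv j-i\pmod m$. The events are as follows.

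| Event | Meaning | Bounds |
|---|---|---|
| $g$ | start the next machine | $(2W,2W)$ |
| $e_k$ | complete a job | $(T,T)$ |
| $\gamma$, $s_o$ | request, select an operation | $(0,\infty)$ |
| $a_o$ | end the first stage | $(D_o,D_o)$ |
| $b_o$ | end the second stage | $(T-D_o,\ T-D_o+\phi R)$ |
| $\chi_1,\chi_2$ | choose a pulse | $(0,0)$ |
| $p_1$ | exact pulse | $(1,1)$ |
| $p_2$ | inexact pulse | $(1,2)$ |

The activities, all marked, are $I_0$ (initial), $I_1,\dots,I_m$, $J$, and $o_1,\dots,o_6$ for each $o=(i,j,\phi)$. The transitions are
$$I_{k-1}\xrightarrow{g}I_k,\qquad I_m\xrightarrow{\gamma}J\xrightarrow{s_o}o_1\xrightarrow{e_i}o_2\xrightarrow{a_o}o_3,$$
$$o_3\xrightarrow{\chi_1}o_4\xrightarrow{p_1}o_3,\qquad o_3\xrightarrow{\chi_2}o_5\xrightarrow{p_2}o_3,$$
$$o_3,o_4,o_5\xrightarrow{e_j}o_6,\qquad o_3,o_4,o_5,o_6\xrightarrow{b_o}I_m .$$
Wherever no $e_k$-transition is listed, $e_k$ is a selfloop, with two exceptions: $e_k$ is not enabled at $I_0,\dots,I_{k-1}$, and $e_i$ is not enabled at $o_2,\dots,o_6$.

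The ATG does not depend on $R$. At most $m$ long events and at most $m+2$ timed events are enabled together, and $M=T=32mR$. Every cycle contains an event with positive lower bound, so $\mathbf H$ is activity-loop-free, as [4] requires. Words in $PL(\mathbf H)$ are called *feasible*.

Suppose a string of $\mathbf H$ ends at $I_m$. A vector $x\in\mathbb Z^m$ is an *offset vector* of the string if, for some $t$, the timer of each $e_k$ was last started at time $t+2kW+x_k$. Let $X(w)$ be the set of offset vectors of all strings with projection $w$. Call $w$ *tame* if it ends at $I_m$, $X(w)\ne\emptyset$, and $|x_j-x_i|\le4R$ for all $x\in X(w)$ and all $i,j$.

A *round* is the word $e_1\cdots e_m$. Write $\pi_1=\chi_1p_1$ and $\pi_2=\chi_2p_2$. A word $\pi\in\{\pi_1,\pi_2\}^*$ with $\mu$ factors $\pi_1$ and $\nu$ factors $\pi_2$ has as its possible durations the interval $[\mu+\nu,\mu+2\nu]$. Its *window* is this interval shifted by $-W$.

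The *block* $B(o,\pi)$ consists of $\gamma s_o$ followed by two rounds, with two changes. The second $e_i$ is replaced by $b_o$, and $a_o\pi$ is inserted just before the first $e_j$ that follows the first $e_i$.

**Lemma 6.** *Let $w$ be tame.*

*(i) The feasible continuations of $w$ without $\gamma$ are exactly the prefixes of sequences of rounds. A round leaves $X(w)$ unchanged.*

*(ii) If $o=(i,j,\phi)$ and $\pi$ has window $\Omega$, then*
$$X(wB(o,\pi))=\{x+\eta\mathbf 1_i:\ x\in X(w),\ x_j-x_i\in\Omega,\ 0\le\eta\le\phi R\},$$
*where $\mathbf 1_i$ is the $i$th unit vector. The block is feasible after $w$ exactly when this set is nonempty.*

*Proof.* Fix a string with projection $w$ and offset vector $x$, and shift time so that $t=0$. The next two occurrences of $e_k$ are due at $T+2kW+x_k$ and $2T+2kW+x_k$. These times are in cyclic order, with gaps of at least $2W-4R$. The bounds of $e_k$ are exact, so (i) follows.

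In any execution of the block, the events $e_k$ occur when due. The event $a_o$ occurs at $T+2iW+x_i+D_o$, which is $W+x_j-x_i$ ticks before the next $e_j$. No time passes at $o_3$, so this gap is a duration of $\pi$. Hence $x_j-x_i\in\Omega$. The event $b_o$ occurs $\eta\in[0,\phi R]$ ticks after the second $e_i$ would have been due, and it starts the timer of $e_i$. This proves one inclusion.

Conversely, let $x$ and $\eta$ satisfy the conditions. Assign the times just described, place $\gamma s_o$ at the time of the first $e_1$, and choose pulse durations with sum $W+x_j-x_i$. Consecutive events among $e_k,a_o,b_o$ are then at least $W-5R>0$ apart, in the required order. This remains so for one further round. In this schedule, each long timer running during the block ends with its own event, within its bounds. The short timers respect their bounds by construction. So the block can be executed with these times. ∎

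Every interval $[y,y']\subseteq[-5R,5R]$ is the window of $\pi_1^{W+2y-y'}\pi_2^{y'-y}$. Let $\mathrm{test}_{ij}[y,y']$ be the block with this pulse word and $o=(i,j,0)$. Let $\mathrm{blur}$ be a sequence of $m$ blocks, one for each $i$, each with $\phi=1$ and window $[-5R,5R]$.

For a matrix $c$ with zero diagonal, put
$$Z(c)=\{x\in\mathbb Z^m: x_j-x_i\le c_{ij}\text{ for all }i,j\}.$$
We use only matrices whose off-diagonal entries either all lie in $[2R,4R]$, or all equal one number $y\ge0$. In the latter case we write $Z(y)$. Such matrices satisfy the triangle inequality, so the vector $x_k=c_{ik}$ lies in $Z(c)$ and attains $x_j-x_i=c_{ij}$. Lemma 1 now gives
$$\{x_j-x_i:x\in Z(c)\}=[-c_{ji},c_{ij}],\tag{3}$$
$$Z(c)+[0,R]^m=Z(c+R),\tag{4}$$
where $R$ is added to the off-diagonal entries. For (4), note that $x'$ lies in the left side exactly when $Z(c)$ meets $\prod_k[x'_k-R,x'_k]$.

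By Lemma 6 and (4), blur changes $Z(c)$ into $Z(c+R)$ whenever the entries of $c+R$ are at most $4R$. The intermediate sets lie in $Z(c+R)$, so the intermediate words are tame. Since $X(g^m)=Z(0)$, we obtain $X(g^m\mathrm{blur}^k)=Z(kR)$ for $k\le4$.

**Lemma 7.** *The language $PL(\mathbf H)$ has at least $R^2(2R+1)^{m(m-1)}$ distinct nonempty residuals.*

*Proof.* Choose the off-diagonal entries of $c$ freely in $[2R,4R]$. Let $w_c$ be $g^m\mathrm{blur}^4$ followed by $\mathrm{test}_{ij}[-c_{ji},c_{ij}]$ for all $i<j$. Then $X(w_c)=Z(c)$. For $0\le\mu,\nu<R$ and $o=(1,2,0)$, put
$$w_{c,\mu,\nu}=w_c\,\gamma s_oe_1a_o\,\pi_1^\mu\pi_2^\nu .$$
This word stops inside a block. We recover $c,\mu,\nu$ from its residual.

First append $\pi_2^{10R}$ and the rest of the block. The total window is $[\mu+\nu-6R,\ \mu+2\nu+4R]$, which contains $[-4R,4R]$. So the word is feasible and its offset set is still $Z(c)$. By (3), a further $\mathrm{test}_{ij}[y,y]$ is feasible exactly when $-c_{ji}\le y\le c_{ij}$. Thus the residual determines $c$.

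Alternatively, append $\pi_1^y$ and the rest of the block. By Lemma 6 and (3), this is feasible exactly when
$$W-c_{21}-\mu-2\nu\le y\le W+c_{12}-\mu-\nu .$$
Both endpoints are positive, so the residual determines them. With $c$ known, they determine $\mu$ and $\nu$. ∎

### D. Main Result

**Theorem 1.** *Let $m\ge2$. Consider clockless instances with $K^\uparrow\neq\emptyset$ in which at most $m$ long events are enabled at each activity.*

*(i) Every such instance has a localization whose controllers and preemptors each have $O(M^{m^2-m+2})$ states. The constant depends only on $|A|$, $|\Sigma|$, $|Y|$ and $h$.*

*(ii) There is a fixed ATG, with one prohibitible event and no forcible events, that gives such an instance with $E=\Sigma^*$ and $M=32mR$ for every $R\ge1$, and for which every local controller achieving $K^\uparrow$ has at least*
$$R^2(2R+1)^{m(m-1)}\ \ge\ (M/32m)^{m^2-m+2}$$
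*states.*

If $tick$ were observable, the supremal behavior would be $C$, whose generator has $O(M^m)$ states.

For the proof, a *monitor* is an ATG whose events are all untimed and which enables every event of $\mathbf H$ at every activity. The composition $\mathbf{Comp}$ of [1] takes the synchronous product of the ATGs and intersects the time bounds. Composing $\mathbf H$ with a monitor therefore leaves its timers unaffected.

*Proof of Theorem 1.* Part (i) follows from Lemmas 4 and 5(ii).

For (ii), take a monitor with initial activity $0$, activities $1_\tau,2_\tau$ for each activity event $\tau$ of $\mathbf H$, and a sink $\mathit{Bad}$. Using new events $?_\tau$ and $\beta$, give it the transitions
$$0\xrightarrow{?_\tau}1_\tau\xrightarrow{\beta}2_\tau\xrightarrow{\tau}\mathit{Bad}.$$
Outside the sink, all other transitions on events of $\mathbf H$ lead to $0$. Only $\mathit{Bad}$ is unmarked, and only $\beta$ is prohibitible. Let $\mathbf G$ be the composition of $\mathbf H$ with this monitor. We claim that for every $w\in PL(\mathbf H)$,
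$$w\,?_\tau\,\beta\in P\overline{K^\uparrow}\iff w\tau\notin PL(\mathbf H).\tag{5}$$

Consider the supervisor that allows $\beta$ after $?_\tau$ exactly when $\tau$ is infeasible after the events of $\mathbf H$ observed so far. Its behavior never reaches $\mathit{Bad}$, so it is marked, prefix-closed and controllable. It is therefore contained in $C$. Membership of a plant string in it depends only on the projection, so it belongs to $\mathcal{CO}$. This proves the implication from right to left, and also $PL(\mathbf H)\subseteq P\overline{K^\uparrow}$.

If instead $w\tau$ is feasible, then $w\,?_\tau\beta\tau$ lies in $PL(\mathbf G)$ and reaches $\mathit{Bad}$. Since $\tau$ is uncontrollable, Lemma 2 excludes $w\,?_\tau\beta$ from $P\overline{K^\uparrow}$. This proves (5).

Let $\mathbf S$ implement $K^\uparrow$. For feasible $w$ we always have $w\,?_\tau\beta\in PL(\mathbf G)$. By (2) and (5), the state of $\mathbf S$ after $w$ thus determines which events are feasible next. By induction on the continuation, it determines the residual of $PL(\mathbf H)$ after $w$. Lemma 7 gives the bound. ∎

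## V. Arbitrary Supervisors and Synthesis Algorithms

Theorem 1 leaves open whether a more restrictive supervisor could always be small, or easy to find. We rule out both by using the offset set of $\mathbf H$ as a rewritable memory.

### A. Register Models

Let $R\ge2$. A *register machine* has one register $v_{ij}\in[0,R-1]$ for each pair $1\le i<j\le m$, initially $0$. It has a finite set $\Theta$ of control states, each accepting, rejecting, existential or universal.

An existential or universal state $\theta$ addresses one register. In a step from $\theta$, the corresponding player chooses a bit $\xi$. The next control state and the new content of that register are functions of $\theta$, $\xi$ and its old content. We require every computation to be finite. The machine *accepts* if the existential player can force an accepting state.

We encode the register contents by the set $Z(c)$ with
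$$c_{ij}=2R+v_{ij},\qquad c_{ji}=3R-v_{ij}\qquad(i<j).\tag{6}$$

Make $\gamma$ the only prohibitible event of $\mathbf H$, with no forcible events and $E=\Sigma^*$. Let $\mathbf G$ be the composition of $\mathbf H$ with the following monitor, the *referee*. It adds no events, so $PL(\mathbf G)=PL(\mathbf H)$. It has two sinks, $\mathit{Good}$ and $\mathit{Bad}$, and only $\mathit{Good}$ is marked.

After $g^m$, the referee reads *exchanges*. An exchange consists of some number $\nu\ge0$ of rounds followed by a block, and its *answer* is $\nu\bmod R$. Blocks begin with $\gamma$, so the supervisor controls the answer. In each exchange the referee expects one of at most three blocks. An event that does not continue an expected exchange leads to $\mathit{Bad}$ if it is $\gamma$, and to $\mathit{Good}$ otherwise. No block is a proper prefix of another, so this is unambiguous.

The referee first expects the blocks of $\mathrm{blur}^3$, and then $\mathrm{test}_{ij}[-3R,2R]$ for all $i<j$. It simulates each machine step in three stages, ignoring answers unless stated otherwise.

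**Stage 1.** It expects $\mathrm{test}_{12}[-5R,5R]$ or $\mathrm{test}_{21}[-5R,5R]$. If $\theta$ is universal, $\xi$ records which block occurred. If $\theta$ is existential, $\xi$ records whether the answer was nonzero.

**Stage 2.** It expects the blocks of blur.

**Stage 3.** For each pair $i<j$ in turn, it treats the answer $v$ as the content of that register. It computes the new content $v'$, which is $v$ unless the register is addressed. It then expects one of
$$\mathrm{test}_{ij}[v+3R+1,\,5R],\qquad \mathrm{test}_{ij}[-5R,\,v-4R-1],\qquad \mathrm{test}_{ij}[v'-3R,\,v'+2R].$$
The first two blocks are *challenges*, and completing either leads to $\mathit{Bad}$. The third is the *write*.

After Stage 3 the referee updates $\theta$, using the answer for the addressed register. It enters $\mathit{Good}$ on acceptance and $\mathit{Bad}$ on rejection.

The referee stores $\theta$, $\xi$, at most two answers, its position in the protocol, a count modulo $mR$, and a prefix of an expected block. It does not store the registers. It can therefore be built in time polynomial in $m$, $R$ and $|\Theta|$.

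Call a word *honest* if it consists of $g^m$ and complete expected exchanges, all its Stage 3 answers are the true contents, and the referee is not in a sink.

**Lemma 8.** *Every honest word is tame. After it, whatever the next answer, every expected block other than a challenge is feasible. In Stage 3, some challenge is feasible if and only if the answer is false.*

*Proof.* We follow the offset set using Lemma 6. The initial exchanges produce (6) with all registers zero. Suppose (6) holds at the start of a step. Stage 1 changes nothing. By (4), Stage 2 adds $R$ to every off-diagonal entry.

The constraint on $x_j-x_i$ is now the interval $[v_{ij}-4R,\,v_{ij}+3R]$. It contains $[-3R,3R]$, which in turn contains every write window. A write therefore replaces the two entries for its pair by those encoding $v'$, and leaves the other constraints unchanged. All off-diagonal entries stay in $[2R,4R]$, so the words stay tame. With true answers, (6) holds again at the end of the step.

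By (3), just before the exchange for $(i,j)$ the difference $x_j-x_i$ takes exactly the values in $[v_{ij}-4R,\,v_{ij}+3R]$. So the first challenge is feasible exactly when $v<v_{ij}$, and the second exactly when $v>v_{ij}$. ∎

**Lemma 9.** *Let $K$ be a solution, put $N=P\overline K$, and let $w\in N$ be honest. Then $w(e_1\cdots e_m)^\nu\gamma\in N$ for some $\nu$. For every such $\nu$, every feasible completion of this $\gamma$ to a block stays in $N$, and in Stage 3 the answer $\nu\bmod R$ is true.*

*Proof.* Every word of $N$ extends within $N$ to $\mathit{Good}$, so none reaches $\mathit{Bad}$. By Lemma 6(i), continuations of $w$ without $\gamma$ keep the referee waiting. A $\gamma$ in the middle of a round leads to $\mathit{Bad}$. This gives $\nu$.

The remaining events of a block are uncontrollable, so Lemma 2 gives the second claim. If the answer were false, Lemma 8 would supply a feasible challenge, and $N$ would reach $\mathit{Bad}$. ∎

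**Lemma 10.** *The following are equivalent: the register machine accepts; $K^\uparrow\ne\emptyset$; a solution exists.*

*Proof.* Suppose the machine accepts. Let a supervisor track the referee and the registers from the observed events. It enables $\gamma$ only when the referee is waiting and has read a whole number of rounds giving the intended answer. That answer is the true content in Stage 3, a winning bit at an existential choice, and $0$ otherwise. By Lemma 8, the closed-loop language $L$ never reaches $\mathit{Bad}$.

Every activity enables an event with finite upper bound. So from every state some uncontrollable event can occur after finitely many ticks. Extend any string of $L$ by $\gamma$ whenever the supervisor enables it, and by such an event otherwise. Each wait then lasts fewer than $mR$ activity events, each block is finite, and the computation is finite. The referee therefore reaches a sink, which must be $\mathit{Good}$.

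It follows that $K=L\cap L_m(\mathbf G)$ satisfies $\overline K=L$. This language is nonempty, controllable and $L_m(\mathbf G)$-closed, so $K\subseteq C$. Membership of a plant string in $L$ depends only on its projection, so $K\in\mathcal{CO}$. Thus $K^\uparrow\neq\emptyset$.

A nonempty $K^\uparrow$ is a solution.

Finally, suppose a solution exists but the machine does not accept. By Lemma 2, $g^m\in N$. Extend it exchange by exchange using Lemmas 8 and 9. At universal choices, select the block prescribed by the universal player's winning strategy. The resulting word of $N$ follows a true computation to rejection and reaches $\mathit{Bad}$, a contradiction. ∎

### B. Main Result

**Theorem 2.** *There is a constant $\varepsilon>0$ such that the following hold for clockless instances, with size $n$ as in (1).*

*(i) One can decide whether $K^\uparrow\neq\emptyset$, and if so construct a localization, in time $n^{O(\log n/\log\log n)}$. The number of states of its members obeys the same bound.*

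*(ii) There are instances with $K^\uparrow\ne\emptyset$ and arbitrarily large $n$ in which every generator implementing any solution has at least $n^{\varepsilon\log n/\log\log n}$ states.*

*(iii) No deterministic Turing machine decides whether $K^\uparrow\ne\emptyset$, or whether a solution exists, in time $O(n^{\varepsilon\log n/\log\log n})$.*

*Parts (ii) and (iii) hold already with one prohibitible event, no forcible events and $E=\Sigma^*$.*

With an observable clock, both time and memory are polynomial in $n$ [3], [4].

*Proof of Theorem 2.* Part (i) follows from Lemmas 4 and 5(i).

For the other parts, let $R=m$ be a power of two and let $|\Theta|$ be polynomial in $m$. Then $M=32m^2$ and $\kappa=m+2$, and the ATG has size polynomial in $m$. Hence $\log n$ has order $m\log m$, and
$$\frac{(\log n)^2}{\log\log n}\ \text{ has order }\ m^2\log m.\tag{7}$$

(ii) Take the machine that fills every register with $\log R$ universally chosen bits, makes one further step, and accepts. By Lemma 10, $K^\uparrow\neq\emptyset$. Let $\mathbf S$ implement a solution $K$, and put $N=P\overline K$. By Lemmas 8 and 9, for each assignment $\mathbf v$ of register contents there is an honest word $w_{\mathbf v}\in N$ that reaches the last step with these contents.

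Suppose $w_{\mathbf v}$ and $w_{\mathbf v'}$ lead $\mathbf S$ to the same state, with $\mathbf v\ne\mathbf v'$. Extend $w_{\mathbf v}$ honestly within $N$ to the Stage 3 exchange for the first register on which the two assignments differ. Continue through the $\gamma$ of that exchange, and call the whole continuation $u$.

The earlier answers in $u$ are true for both assignments, so $w_{\mathbf v'}u$ is feasible by Lemma 8. By (2), it lies in $N$. Lemma 9 then makes the last answer true for both assignments, which is impossible. Thus $\mathbf S$ has at least $R^{m(m-1)/2}=2^{\Omega(m^2\log m)}$ states, and (7) gives the claim.

(iii) By the time hierarchy theorem [17], some language $\Lambda$ is decidable in deterministic time $O(2^{3\ell})$ but not $O(2^{\ell})$, where $\ell$ is the input length. Deterministic time $2^{O(\ell)}$ equals alternating space $O(\ell)$ [16]. So $\Lambda$ is accepted by an alternating machine with binary branching and one binary tape whose length is a constant multiple of $\ell$. A step counter makes all its computations finite within the same order of space.

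Given an input, let $m$ be the least power of two for which $\binom m2\log m$ is at least the tape length. Then $m^2\log m$ has order $\ell$. Store the tape in the registers, keep the head position and machine state in the control state, and let the first steps write the input. The resulting clockless instance is constructed in time polynomial in $\ell$. By Lemma 10, either question in (iii) decides membership in $\Lambda$.

By (7), an algorithm with the stated running time would decide $\Lambda$ in time $O(2^{c\varepsilon\ell})+\ell^{O(1)}$, with $c$ independent of $\varepsilon$. For $\varepsilon<1/c$ this contradicts the choice of $\Lambda$. ∎

## VI. Conclusions

When only the clock is hidden and the specification is untimed, the exponential guarantee of [1] improves to $n^{O(\log n/\log\log n)}$. In the worst case, no choice of supervisor or deterministic algorithm improves it by more than a constant factor in the exponent. For a fixed activity graph and specification with $m\ge2$ concurrent long timers, the exact worst-case exponent of $M$ is $m^2-m+2$.

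The upper bounds cover both controllers and preemptors, while the lower bounds are proved for controllers. The optimal exponent for preemptors alone is not settled here. Neither is the cost of removing the clock when events also pass through the delayed channels of [1].
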